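# Decentralized Contextual Learning Algorithms for Spectrum Access without Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Secondary users in a cognitive radio network often have side information that changes which channels are best from slot to slot. We model this as a decentralized contextual bandit. There are $M$ users and $N$ channels, the mean rewards are an unknown function of a public context, and the users can neither communicate nor detect collisions. We determine how the worst-case regret grows with the horizon $n$ for two objectives. First, for prioritized access, where the $K$-th user should occupy the $K$-th best channel, the optimal rate in linear models is $\tilde\Theta(n^{3/4})$, even for arbitrary context sequences. Second, for fair access with i.i.d. contexts and any finite class $\mathcal F$ of reward models, we give a policy with regret $\tilde O(\sqrt{MNn}\,\ln|\mathcal F|)$ that with high probability never collides. For $N\ge 2M$, the factor $\sqrt{MNn}$ is optimal. Without contexts, this policy reduces the factor $MN^{11/2}$ in the bound of Bubeck, Budzinski and Sellke to $M^{1/2}N^{3/2}$, up to logarithms. The prioritized policy builds on the rank-selection rule SL($K$) of Gai and Krishnamachari, and the fair policy uses their rotation of users.

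## I. Introduction

The quality of a radio channel depends on conditions that all nearby users can observe, such as the time of day or an announced traffic load. We study users who wish to exploit such information but have no way to talk to each other. Each must learn from its own measurements, and together they must occupy the best channels without colliding.

When the channel means are fixed, this is the decentralized multi-armed bandit problem. Liu and Zhao [1] and Anandkumar *et al.* [2] obtained logarithmic regret for it. Gai and Krishnamachari [3] introduced the rule SL($K$), which combines upper and lower confidence bounds to learn the arm of any prescribed rank. They used it for *prioritized access* and, by rotating the ranks among the users, for *fair access*. These bounds deteriorate as the gaps between the means shrink.

If collisions can be detected, they can carry messages [4]. When no information at all passes between users, gap-free bounds are harder to obtain. Bubeck and Budzinski [5] achieved regret $O(\sqrt{n\ln n})$ without collisions for two users and three arms. Bubeck, Budzinski and Sellke [6] achieved $O(MN^{11/2}\sqrt{n\ln n})$ in general, using shared randomness. Liu and Sellke [7] then determined the possible tradeoffs among gap-dependent guarantees. These three papers are the closest to ours.

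With contexts, a single user can achieve regret of order $\sqrt n$ in linear models [8] and in general model classes [9]. For several users, Wang *et al.* [10] treat finitely many contexts and rely on the effect of collisions on the feedback. One could run the policy of [6] once per context, but this fails when contexts do not repeat. That policy also needs means estimated to a known precision, while a fitted model is accurate only on average. To our knowledge, it has remained open whether users who exchange no information can achieve regret of order $\sqrt n$ with general contexts.

We show that the answer depends on the objective. For prioritized access, our policy CLP has regret $\tilde O(n^{3/4})$ in linear models, and no policy has a smaller exponent. For fair access, and hence for total throughput, our policy CLF has regret $\tilde O(\sqrt{MNn}\,\ln|\mathcal F|)$. It needs no assumption on gaps or on the distribution of the contexts.

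CLP uses one property of SL($K$): the interval of the selected item contains the $K$-th largest value, however wide the other intervals are. It applies this to randomly quantized channel means. CLF takes the top two of a randomly scored list of models, a step that can be written as SL(1) and SL(2). There the first rank tells each user which model to adopt, and the second rank tells it roughly when the others will adopt that model. Rotation, as in [3], gives all users data with the same distribution.

Several other ingredients are borrowed:

- Random thresholds, and assignments that stay compatible across adjacent stages, come from [5], [6].
- Waiting a constant multiple of one's own learning time is a device of Lugosi and Mehrabian [11].
- Using shared randomness to make independent learners agree is the theme of replicable learning [12], [13]. The benefit of sequential stopping there is shown in [14].
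- Step 3 in the proof of Theorem 4 adapts the induction of [9] to a logarithmic barrier, as used in [15].

Section II states the problem. Section III presents the selective learning subroutine. Sections IV and V treat prioritized and fair access, each with a lower bound. Section VI concludes.

## II. Problem Formulation

There are $M$ users and $N$ channels, with $2\le M\le N$, and a known horizon $n\ge2$. In slot $t$ all users see a context $c_t$. User $m$ then picks a channel $a_m(t)$ and observes only its own reading of that channel, whether or not another user picked it too.

Readings lie in $[0,1]$. Given the context, every reading of channel $i$ has the unknown mean $\theta_i(c_t)$. Readings within a slot may be dependent in any way, so both identical readings and independent sensing errors are covered. Unless stated otherwise, the slots (each a context together with all its readings) are i.i.d. with an unknown law.

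Each user knows $M$, $N$ and its own index. As in [6], the users share a random string that is independent of the slots.

Let $Y_m(t)=\theta_{a_m(t)}(c_t)$ if user $m$ is alone on its channel, and let $Y_m(t)=0$ otherwise. The $K$-th largest entry of a vector $y$ is written $y_{(K)}$. The regret for prioritized access is
$$\mathfrak R_P(n)=\sum_{m=1}^M\sum_{t=1}^n E\big|\theta_{(m)}(c_t)-Y_m(t)\big| .$$
For fair access, each user is compared with an equal share of the optimal throughput:
$$\mathfrak R_m(n)=\sum_{t=1}^nE\Big[\frac1M\sum_{K=1}^M\theta_{(K)}(c_t)-Y_m(t)\Big],\qquad \mathfrak R_F(n)=\sum_{m=1}^M\mathfrak R_m(n).$$
Thus $\mathfrak R_F$ is the usual regret in total throughput.

We consider two kinds of prior knowledge. In a *linear model*, $\theta_i(c)=\langle x_i(c),\vartheta\rangle$. The features $x_i(c)\in\mathbb R^d$ are known and have norm at most 1, and the unknown $\vartheta$ has norm at most $\sqrt d$. The problem without contexts is the case $d=N$, $x_i=e_i$.

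In a *general model*, the users know a finite class $\mathcal F$, with $|\mathcal F|\ge2$, of maps from contexts to $[0,1]^N$. We assume that some $f^\circ\in\mathcal F$ satisfies
$$|f^\circ_i(c)-\theta_i(c)|\le n^{-1/2}\quad\text{for all } i,c. \tag{1}$$

Throughout,
$$\lambda=\ln(5Mn^3),\qquad \ell=2(\ln|\mathcal F|+\lambda),$$
and $\tilde O$ hides powers of $\ln(nNd)$.

## III. Selective Learning of the Two Top-Ranked Models

Suppose each item $i$ of a finite list has an interval $[L_i,U_i]$. The rule SL($K$) of [3] forms the set $\mathcal O_K$ of the $K$ items with the largest $U_i$. It then selects the item of $\mathcal O_K$ with the smallest $L_i$.

**Lemma 1.** *If $L_i\le y_i\le U_i$ for all $i$, then the item $k$ selected by SL($K$) satisfies $L_k\le y_{(K)}\le U_k$.*

*Proof.* All $K$ items of $\mathcal O_K$ have $y_i\ge L_i\ge L_k$, so $y_{(K)}\ge L_k$. Item $k$ and all items outside $\mathcal O_K$ have $y_i\le U_k$. Hence at most $K-1$ values exceed $U_k$. ∎

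We first apply this rule to models. A user receives i.i.d. samples $(c_j,i_j,X_j)$, where $i_j$ is drawn from a fixed rule $p(\cdot\mid c_j)$ and $X_j$ is the reading of channel $i_j$. The loss of a model is
$$\mathcal L(f)=E\sum_i p(i\mid c)\,\big(f_i(c)-\theta_i(c)\big)^2 .$$
Let $G_f=-\ln E_f$, where the $E_f$ are shared standard exponential variables, independent of each other and of the samples. For an accuracy $\alpha\in[2/n,1]$, define the score
$$y(f)=G_f-\frac{\ell}{\alpha}\mathcal L(f).$$
Algorithm 1 learns the two largest scores.

> **Algorithm 1: Selective learning of a model (SLM($\alpha$))**
>
> For $k=1,\dots,n$:
> 1. Take the $k$-th sample and set $\rho_k=6\ell\sqrt{\lambda/(\alpha k)}$. If $\rho_k>1/12$, go to the next $k$.
> 2. For each $f$, compute $\hat y(f)=G_f-\frac{\ell}{\alpha k}\sum_{j\le k}(f_{i_j}(c_j)-X_j)^2$ and $\hat\Delta_f=\max_g\hat y(g)-\hat y(f)$.
> 3. Give $f$ the interval with center $\hat y(f)$ and radius $\rho_k(1+\hat\Delta_f)$.
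> 4. Let $g_1$ and $g_2$ be selected by SL(1) and SL(2), and set $\hat\Delta=\hat y(g_1)-\hat y(g_2)$.
> 5. If $\min(\hat\Delta,1)\ge12\rho_k$, return the model $g_1$ and the time $\tau=k$.
>
> If the loop ends without returning, return any model and $\tau=n$.

***Remark.*** Both endpoints of an interval increase with $\hat y(f)$, so $g_1$ and $g_2$ have the two largest empirical scores. Models far from the top get wide intervals, which Lemma 1 shows to be harmless. This saves the factor $\sqrt{\ln|\mathcal F|}$ that equal radii would cost.

Let $f^\dagger$ maximize $y$. Put $\Delta_f=y(f^\dagger)-y(f)$, $\Delta=y_{(1)}-y_{(2)}$ and $\bar\Delta=\min(\Delta,1)$, and define
$$h_0=\frac{54^2\,\ell^2\lambda}{\alpha\bar\Delta^2},\qquad h=\min(h_0,n).$$
Neither $f^\dagger$ nor $h$ depends on the samples. They are therefore the same for all users who sample by the same rule $p$.

**Theorem 1.** *With probability at least $1-1/(Mn^2)$, all of the following hold:*

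1. *$\mathcal L(f^\dagger)\le\alpha$;*
2. *$h\le\tau\le3h$;*
3. *if $\tau<n$, the returned model is $f^\dagger$.*

*Moreover, for every $b>0$,*
$$E\min(n,bh)\le216\,\ell\sqrt{b\lambda n/\alpha}. \tag{2}$$

*Proof.* We begin with the spacing of the scores. The variables $T_f=e^{-y(f)}$ are independent exponentials with rates $r_f=e^{-\ell\mathcal L(f)/\alpha}$. Their minimum $T_*$ is attained at $f^\dagger$ and has mean $1/\sum_fr_f$. Given $f^\dagger$ and $T_*$, each other difference $T_f-T_*$ is exponential with rate $r_f$.

The event $\Delta_f\le x$ says that $T_f-T_*\le T_*(e^x-1)$. Its conditional probability is thus at most $r_fT_*(e^x-1)$. If $Z(x)$ counts the models $f\ne f^\dagger$ with $\Delta_f\le x$, it follows that $EZ(x)\le e^x-1$. Hence
$$\Pr\{\bar\Delta\le x\}\le2x,\qquad E\sum_fe^{-2\Delta_f}=1+\int_0^\infty2e^{-2x}EZ(x)\,dx\le2. \tag{3}$$
The first inequality gives $\Pr\{bh>u\}\le108\,\ell\sqrt{b\lambda/(\alpha u)}$. Integrating over $0<u<n$ proves (2).

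Next we bound the losses. For $f\ne f^\circ$ we have $\Pr\{G_f-G_{f^\circ}>x\}=1/(1+e^x)$. So, except with probability $e^{-\lambda}$, all these differences are at most $\ell/2$. Also $\mathcal L(f^\circ)\le1/n\le\alpha/2$ by (1). Since $y(f^\dagger)\ge y(f^\circ)$,
$$\frac\ell\alpha\mathcal L(f)=G_f-y(f^\dagger)+\Delta_f\le G_f-G_{f^\circ}+\frac\ell2+\Delta_f\le\ell+\Delta_f .$$
Consequently
$$\mathcal L(f)\le\alpha(1+\Delta_f)\quad\text{for all }f, \tag{4}$$
which includes claim 1.

We now show that the intervals are valid. Adding the same number to every $\hat y(f)$ does not change the algorithm. We may therefore replace the $j$-th summand in line 2 by
$$D_j(f)=(f_{i_j}(c_j)-X_j)^2-(\theta_{i_j}(c_j)-X_j)^2 .$$
This variable lies in $[-1,1]$, has mean $\mathcal L(f)$, and has second moment at most $4\mathcal L(f)$.

Condition on $G$ and put $x_f=\lambda+2\Delta_f$. By Bernstein's inequality,
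$$\Big|\frac1k\sum_{j\le k}D_j(f)-\mathcal L(f)\Big|\le\sqrt{\frac{8\mathcal L(f)x_f}{k}}+\frac{4x_f}{3k} \tag{5}$$
fails with probability at most $2e^{-x_f}$. Sum over $f$ and $k\le n$, and average over $G$ using (3). Then (4) and all instances of (5) hold except with probability $(4n+1)e^{-\lambda}\le1/(Mn^2)$. We assume from now on that they hold.

Fix $k$ with $\rho=\rho_k\le1/12$. Substituting (4) and $x_f\le\lambda(1+\Delta_f)$ into (5) gives
$$|\hat y(f)-y(f)|\le(1+\Delta_f)\Big(\sqrt8\,\frac\rho6+\frac43\Big(\frac\rho6\Big)^2\Big)\le\frac\rho2(1+\Delta_f).$$
Since $\hat\Delta_f\ge\hat y(f^\dagger)-\hat y(f)$, this implies
$$1+\hat\Delta_f\ge1+\Delta_f-\frac\rho2(2+\Delta_f)\ge\frac{1+\Delta_f}2 .$$
So every interval in line 3 contains the true score.

Lemma 1 with $K=1$ and $K=2$ now gives $|\Delta-\hat\Delta|\le\rho(2+\hat\Delta)$. If $\hat\Delta\le1$, the right side is at most $3\rho$. If $\hat\Delta>1$, then $\Delta\ge1-3\rho$. In both cases
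$$|\bar\Delta-\min(\hat\Delta,1)|\le3\rho .$$

The test in line 5 can therefore succeed only if $\bar\Delta\ge9\rho_k$, that is, only if $k\ge h_0$. It must succeed if $\bar\Delta\ge15\rho_k$, that is, if $k\ge25h_0/9$. Since $\lceil25h_0/9\rceil\le3h_0$, claim 2 follows.

Finally, when the test succeeds we have $\hat\Delta>\rho(2+\hat\Delta)$. The interval of $g_1$ then lies strictly above all the others, so $g_1=f^\dagger$. ∎

Theorem 1 shows that separate users find the same model, at times that agree within a factor of 3. We use this in Section V.

## IV. Contextual Learning with Prioritization

For prioritized access we apply SL($K$) directly to the channels. From its past observations and the current context, each user forms a closed interval $I_i\subseteq[0,1]$ for each mean $\theta_i(c_t)$. We say that the method of forming intervals has *total width* $W$ if two conditions hold for each user:

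- With probability at least $1-1/n$, all its intervals in all slots contain the true means.
- The lengths of the intervals of the channels it plays have expected sum at most $W$.

Users cannot agree on the order of two nearly equal means. Algorithm 2 therefore groups the means into random cells and orders each cell at random.

> **Algorithm 2: Contextual learning with prioritization at user $m$ (CLP)**
>
> In each slot:
> 1. Form the intervals $I_1,\dots,I_N$.
> 2. From the shared string, draw a fresh Poisson process $\Pi$ on $[0,1]$ with intensity $1/\eta$, and an independent uniform permutation $\pi$ of $\{1,\dots,N\}$. Let $g(x)=|\Pi\cap[0,x]|$.
> 3. Set $L_i=Ng(\min I_i)+\pi(i)$ and $U_i=Ng(\max I_i)+\pi(i)$.
> 4. Play the channel selected by SL($m$).

**Theorem 2.** *Let the contexts be i.i.d. or any fixed sequence, and let the intervals have total width $W$. With $\eta=\sqrt{8NW/n}$, the CLP policy satisfies*
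$$\mathfrak R_P(n)\le12M\sqrt{NWn}+2M .$$

*Proof.* Fix a slot and a user $m$, and condition on the past and the context. The keys $y_i=Ng(\theta_i)+\pi(i)$ are distinct. Call the channel $k^*$ with the $m$-th largest key the *target* of user $m$. Different users have different targets.

Since $g$ is nondecreasing, $g(\theta_{k^*})=g(\theta_{(m)})$. The cell of $\Pi$ containing $\theta_{(m)}$ has expected length at most $2\eta$, so
$$E|\theta_{k^*}-\theta_{(m)}|\le2\eta. \tag{6}$$
Given $\Pi$, the target is uniform among the channels whose means lie in this cell. Writing $D_i=|\theta_i-\theta_{(m)}|$, we obtain
$$\Pr\{k^*=i\}\ge e^{-D_i/\eta}/N. \tag{7}$$

Suppose that the user's intervals contain the true means. Let $w_i$ be the length of $I_i$, and let $k$ be the channel played. Lemma 1 gives $L_k\le y_{k^*}\le U_k$, which has two consequences.

- If $I_k$ contains no point of $\Pi$, then $L_k=U_k=y_k$, and so $k=k^*$.
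- We have $g(\min I_k)\le g(\theta_{(m)})\le g(\max I_k)$. So no point of $\Pi$ lies strictly between $I_k$ and $\theta_{(m)}$, whose distance is at least $D_k-w_k$.

A Poisson process is independent on disjoint sets. Hence, for every channel $i$,
$$\Pr\{k=i\ne k^*\}\le\frac{w_i}{\eta}\,e^{-(D_i-w_i)/\eta}.$$
Call $i$ *narrow* if $w_i\le w_0=\eta/(4N)$, and *wide* otherwise. For narrow $i$ we have $e^{w_i/\eta}\le2$, so (7) gives
$$\Pr\{k=i\ne k^*\}\le\frac{w_i}{2w_0}\Pr\{k^*=i\}.$$
Let $P=\Pr\{k\ne k^*\}$. Sum over the narrow channels, and then split according to whether $k=k^*$:
$$
\begin{aligned}
P&\le\Pr\{k\text{ wide}\}+E\Big[\frac{w_{k^*}}{2w_0};\,k^*\text{ narrow}\Big]\\
&\le E\Big[\frac{w_k}{w_0};\,k\text{ wide}\Big]+E\Big[\frac{w_k}{2w_0};\,k\text{ narrow}\Big]+\frac P2 .
\end{aligned}
$$
Thus $P\le8N\,E[w_k]/\eta$. The expected number of slots with an invalid interval is at most 1. So each user misses its target at most $8NW/\eta+1$ times in expectation.

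A miss costs at most 1 to the user who makes it, and at most 1 to the user whose target it hits. All other losses are covered by (6). Therefore
$$\mathfrak R_P(n)\le2M\eta n+2M(8NW/\eta+1),$$
and the choice of $\eta$ gives the result. ∎

**Corollary 1.** *In a linear model, CLP achieves $\mathfrak R_P(n)=O\big(M\sqrt{Nd\ln n}\;n^{3/4}\big)$.*

*Proof.* Let $V$ be the identity plus the sum of $xx^\top$ over the features a user has played, and let $\hat\vartheta$ be its ridge estimate. By [8, Theorem 2], there is $\beta=O(\sqrt{d\ln n})$ such that, with probability at least $1-1/n$,
$$|\langle x,\hat\vartheta-\vartheta\rangle|\le\beta\|x\|_{V^{-1}}$$
for all $x$ in all slots. Use these intervals, clipped to $[0,1]$. By [8, Lemma 11], the values $\|x\|_{V^{-1}}^2$ of the played features sum to at most $2d\ln(1+n)$. The Cauchy–Schwarz inequality gives $W=O(d\sqrt n\ln n)$. ∎

The exponent $3/4$ cannot be improved, even without contexts. The proof is an intermediate value argument in the spirit of [5], [12].

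**Theorem 3.** *For every policy there is a linear instance with $d=2$, a single context, and readings that are independent across users, on which $\mathfrak R_P(n)\ge n^{3/4}/168$.*

*Proof.* Let $\epsilon=1/(8\sqrt n)$, $J=\lceil n^{1/4}\rceil$ and $w=J\epsilon\le1/4$. In instance $j\in\{-J,\dots,J\}$, the readings of channel 1 are independent Bernoulli variables with mean $\frac12+j\epsilon$. Channel 2 always reads $\frac12$, and all other channels read 0. Let $B$ be the largest value of $n\theta_{(m)}-\sum_tEY_m(t)$ over these instances and $m\in\{1,2\}$. It suffices to show that $B\ge n^{3/4}/168$.

Fix a slot, and condition on all shared and private randomness of the policy. Each user's choice is then a function of its own readings, so the choices are independent. Let $p_j$ be the probability that user 1 plays channel 1 in instance $j$.

The laws of $n$ readings in adjacent instances have relative entropy at most $\frac{16}3n\epsilon^2=\frac1{12}$. By Pinsker's inequality, $|p_{j+1}-p_j|\le1/3$. If $p_{-J}<1/3$ and $p_J>2/3$, then some $p_j$ must lie in $[1/3,2/3]$. So in every case
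$$p_{-J}+(1-p_J)+\sum_j\min(p_j,1-p_j)\ge\tfrac13. \tag{8}$$

In instances $\pm J$, user 1 loses at least $w$ whenever it misses the best channel. Summed over slots and averaged over the randomness, each of the first two terms of (8) is thus at most $B/w$.

By independence, users 1 and 2 occupy channels 1 and 2, in either order, with probability at most $\max(p_j,1-p_j)$. When they do not, they jointly lose at least $1/4$, and their joint loss is never negative. So each term of the sum in (8) contributes at most $8B$. It follows that
$$\frac n3\le\frac{2B}w+8(2J+1)B\le56\,n^{1/4}B.\qquad∎$$

Corollary 1 and Theorem 3 show that, for fixed $M$, $N$ and $d\ge2$, the minimax regret for prioritized access is $\tilde\Theta(n^{3/4})$.

## V. Contextual Learning with Fairness

Under fair access it does not matter which user holds which good channel. We use this freedom to let users change models at different times without colliding.

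Each user moves through levels $s=0,\dots,S$, where
$$S=\max\Big\{0,\Big\lfloor\log_4\frac{Mn}{8N}\Big\rfloor\Big\},\qquad\epsilon_s=2^{-s}\frac MN,\qquad\alpha_s=4^{-s}\frac M{4N}.$$
Note that $S\le\ln n$, and that $2/n\le\alpha_s\le1$ for $1\le s\le S$.

Let $Q=\{v\in[0,1]^N:\sum_iv_i=M\}$. Level 0 uses the inclusion probabilities $q^0_i(c)=M/N$. Level $s\ge1$ has a model $f_s$ and uses
$$q^s(c)=\arg\max_{q\in Q}\Big\{\langle q,f_s(c)\rangle+\epsilon_s\sum_i\ln q_i\Big\}. \tag{9}$$
The maximizer is unique and has positive coordinates.

In slot $t$ the shared string supplies independent uniform variables $u_t\in[0,1)$ and $J_t\in\{1,\dots,M\}$. Divide $[0,M)$ into consecutive half-open intervals of lengths $q^s_1(c_t),\dots,q^s_N(c_t)$. Let $A^s_t$ be the set of channels whose intervals meet $u_t+\mathbb Z$. This set has exactly $M$ elements, and it contains channel $i$ with probability $q^s_i(c_t)$.

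We place these channels in $M$ numbered *seats*, by recursion on the level. The channels of $A^0_t$ are seated in increasing order. At level $s\ge1$, the channels of $A^s_t\cap A^{s-1}_t$ keep their seats. The other channels of $A^s_t$ fill the vacated seats in increasing order.

> **Algorithm 3: Contextual learning with fairness at user $m$ (CLF)**
>
> Start at level $s=0$, with $t_0=0$. Let $G^1,\dots,G^S$ be independent shared copies of $G$.
> 1. In slot $t$, play the channel in seat $((m+J_t)\bmod M)+1$ at the current level $s$.
> 2. If $s<S$, pass the observations made at this level to SLM($\alpha_{s+1}$), run with $G^{s+1}$, until it returns a model $f_{s+1}$ and a time $\tau_{s+1}$.
> 3. If $s<S$, stay at level $s$ through slot $t_{s+1}=3(t_s+\tau_{s+1})$, and then move to level $s+1$.

Apart from the shared string, a user stores one running sum for each model and the models it has adopted.

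**Theorem 4.** *In a general model with i.i.d. contexts, the CLF policy has no collision in the $n$ slots with probability at least $1-1/n$. For an absolute constant $C$ and every user $m$,*
$$\mathfrak R_m(n)\le C\,\ell\sqrt{\lambda Nn/M}\;\ln n .$$
*In particular, $\mathfrak R_F(n)=\tilde O\big(\sqrt{MNn}\,\ln|\mathcal F|\big)$.*

*Proof.* **Step 1: a reference sequence.** Because of the rotation $J_t$, a user at level $s$ plays channel $i$ with probability $q^s_i(c_t)/M$, whatever its index.

Define reference objects recursively. Given $q^{s-1}$, let $f_s^\dagger$ and $h_s$ be the model and time of Section III for the rule $p=q^{s-1}/M$, the accuracy $\alpha_s$ and the variables $G^s$. Let $\mathcal L_s$ be the corresponding loss, and define $q^s$ by (9) with $f_s=f^\dagger_s$. These objects depend only on the instance and on $G^1,\dots,G^s$.

Consider an *ideal run*, continued past slot $n$ if necessary. In it, each user obtains its times $\tau^m_s$ and $t^m_s$ from its own readings as in Algorithm 3, but computes the seats from the reference models.

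Given $G^1,\dots,G^S$, the time $t^m_{s-1}$ is a bounded stopping time for the i.i.d. slots, in which we include $u_t$ and $J_t$. The samples that follow it are therefore i.i.d. under the rule $q^{s-1}/M$, and their law does not depend on $G^s$. So Theorem 1 applies conditionally on $G^1,\dots,G^{s-1}$.

By a union bound, there is an event $\mathcal E$ of probability at least $1-1/n$ on which, for all $m$ and $s$,
$$\mathcal L_s(f_s^\dagger)\le\alpha_s,\qquad h_s\le\tau^m_s\le3h_s,$$
and the model returned is $f^\dagger_s$ whenever $\tau^m_s<n$.

**Step 2: there are no collisions on $\mathcal E$.** Set $b_0=0$ and $b_s=3(b_{s-1}+h_s)$. By induction, $b_s\le t^m_s\le3b_s$ on $\mathcal E$. Hence, for any users $m,m'$ and any $s<S$,
$$t^m_s\le3b_s\le b_{s+1}\le t^{m'}_{s+1}.$$
So in every slot of the ideal run, the levels of any two users differ by at most one.

Different users take different seats. At the same level, different seats hold different channels. At adjacent levels, a channel used by both levels has the same seat in both. Thus the ideal run has no collision.

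A user who enters level $s$ by slot $n$ has $\tau^m_s<n$, so the model it obtained is $f_s^\dagger$. By induction on the slots, the real and ideal runs coincide through slot $n$ on $\mathcal E$.

**Step 3: the regret of one level.** For a map $v$ from contexts to $Q$, define
$$r(v)=E_c\Big[\sum_{K\le M}\theta_{(K)}(c)-\langle v(c),\theta(c)\rangle\Big]\ge0,\qquad V_s(v)=E_c\sum_i\frac{v_i(c)}{q^s_i(c)} .$$
We claim that on $\mathcal E$, for all $s$ and $v$,
$$\epsilon_sV_s(v)+\tfrac34\,r(q^s)\le3N\epsilon_s+2r(v). \tag{10}$$
For $s=0$ this follows from $V_0(v)=N$ and $r(q^0)\le M=N\epsilon_0$.

Suppose that (10) holds for $s-1$. Since $\epsilon_{s-1}=2\epsilon_s$, we have $V_{s-1}(v)\le3N+r(v)/\epsilon_s$. Moreover,
$$E_c\sum_iq^{s-1}_i\,(f^\dagger_{s,i}-\theta_i)^2=M\mathcal L_s(f^\dagger_s)\le M\alpha_s=\frac{N\epsilon_s^2}4 .$$
By the Cauchy–Schwarz inequality and $v_i^2\le v_i$,
$$\big|E_c\langle v,f^\dagger_s-\theta\rangle\big|\le\frac{\epsilon_s}2\sqrt{NV_{s-1}(v)}\le\frac{\epsilon_s}4\big(N+V_{s-1}(v)\big)\le N\epsilon_s+\frac{r(v)}4. \tag{11}$$

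The first-order optimality condition for (9) gives, at each context,
$$\epsilon_s\sum_i\frac{v_i}{q^s_i}\le N\eps_s+\langle q^s-v,f^\dagger_s\rangle .$$
Take expectations, and apply (11) to both $v$ and $q^s$. Since $E_c\langle q^s-v,\theta\rangle=r(v)-r(q^s)$, we get
$$\epsilon_sV_s(v)\le3N\epsilon_s+\tfrac54r(v)-\tfrac34r(q^s).$$
This proves (10). Now let $v$ be the indicator of the $M$ best channels, so that $r(v)=0$. Then
$$r(q^s)/M\le4\cdot2^{-s}. \tag{12}$$

**Step 4: summing over the levels.** Let $s(t)$ be the level of user $m$ in slot $t$ of the ideal run. It is determined by $G^1,\dots,G^S$ and the earlier slots. So, if collisions are ignored, the user's regret in that run equals $E\sum_tr(q^{s(t)})/M$.

On $\mathcal E$, the user spends at most $\min(n,3b_{s+1})$ of the first $n$ slots at level $s<S$. The complement of $\mathcal E$ contributes at most 1 to this expectation. Passing from the ideal run to the real one costs at most 1 more. By (12),
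$$\mathfrak R_m(n)\le2+4\cdot2^{-S}n+4\sum_{s<S}2^{-s}E\min(n,3b_{s+1}). \tag{13}$$

We have $3b_{s+1}=\sum_{j=1}^{s+1}3^{s+3-j}h_j$. Applying (2) to each term gives
$$
\begin{aligned}
2^{-s}E\min(n,3b_{s+1})&\le432\,\ell\sqrt{\frac{\lambda Nn}M}\;\sum_{j=1}^{s+1}2^{j-s}\,3^{(s+3-j)/2}\\
&\le432\,\ell\sqrt{\frac{\lambda Nn}M}\cdot6\sum_{k\ge0}\Big(\frac{\sqrt3}2\Big)^k ,
\end{aligned}
$$
and the last series converges. Finally, $2^{-S}n\le\sqrt{32Nn/M}$ and $S\le\ln n$. Substituting these bounds into (13) completes the proof. ∎

***Remark.*** The real run never collides on $\mathcal E$. Theorem 4 therefore remains true if a colliding user observes zero, or any other value, in place of its reading.

**Corollary 2.** *In a linear model with i.i.d. contexts, CLF achieves $\mathfrak R_F(n)=\tilde O(d\sqrt{MNn})$. Without contexts, it achieves $\tilde O(M^{1/2}N^{3/2}\sqrt n)$.*

*Proof.* The ball of radius $\sqrt d$ has an $n^{-1/2}$-net with at most $(1+2\sqrt{dn})^d$ points. The corresponding linear models, clipped to $[0,1]$, form a class satisfying (1). For the second claim, take $d=N$. ∎

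**Theorem 5.** *Let $N\ge2M$ and $n\ge N/M$. There is a class of $\lfloor N/M\rfloor$ models such that every policy has $\mathfrak R_F(n)\ge\sqrt{MNn}/29$ on one of them.*

*Proof.* Let $B=\lfloor N/M\rfloor$. We use the following fact from the proof of [16, Theorem 5.1]. For $2\le B\le n$ there is an $\epsilon>0$ with this property: if one of $B$ Bernoulli arms, chosen uniformly, has mean $\frac12+\epsilon$ and the others have mean $\frac12$, then every algorithm has expected regret at least $\sqrt{Bn}/20$.

Partition the channels into $B$ blocks, each of size at least $M$. Give one uniformly chosen block the mean $\frac12+\epsilon$ and the other blocks the mean $\frac12$, with independent Bernoulli readings. Each user's share of the optimum is $\frac12+\epsilon$ per slot.

A user sees only its own readings, so its choices of block form a single-user algorithm for this $B$-armed problem. Collisions can only lower its reward. The average of $\mathfrak R_F(n)$ over the $B$ models is thus at least $M\sqrt{Bn}/20$. Since $B\ge N/(2M)$, the result follows. ∎

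Theorems 4 and 5 match in $M$, $N$ and $n$ up to logarithms when $N\ge2M$. The table compares the bounds, omitting logarithms of $n$, $N$ and $d$.

| Objective | Setting | Policy | Regret |
|---|---|---|---|
| Total throughput | no contexts | [6] | $MN^{11/2}\sqrt n$ |
| Fair | no contexts | CLF | $M^{1/2}N^{3/2}\sqrt n$ |
| Fair | linear, i.i.d. contexts | CLF | $d\sqrt{MNn}$ |
| Fair | general, i.i.d. contexts | CLF | $\sqrt{MNn}\,\ln\lvert\mathcal F\rvert$ |
| Prioritized | linear, any contexts | CLP | $M\sqrt{Nd}\,n^{3/4}$ |

## VI. Conclusion

Users who exchange no information can share channels whose quality varies with a context. Under fair access they achieve regret of order $\sqrt n$, up to logarithms, for any finite model class, and with high probability they never collide. Enforcing priorities raises the optimal exponent in linear models to $3/4$.

Some questions remain. The bound for CLF is linear in $\ln|\mathcal F|$, whereas a single user needs only $\sqrt{\ln|\mathcal F|}$, and we do not know whether this difference is necessary. CLF also enumerates the model class and requires i.i.d. contexts. For prioritized access, we have not determined the optimal dependence on $M$, $N$ and $d$, and our lower bound uses readings that are independent across users.

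## References

[1] K. Liu and Q. Zhao, "Distributed learning in multi-armed bandit with multiple players," *IEEE Trans. Signal Processing*, vol. 58, 2010.

[2] A. Anandkumar, N. Michael, A. K. Tang, and A. Swami, "Distributed algorithms for learning and cognitive medium access with logarithmic regret," *IEEE J. Selected Areas in Communications*, vol. 29, 2011.

[3] Y. Gai and B. Krishnamachari, "Decentralized online learning algorithms for opportunistic spectrum access," arXiv:1104.0111, 2011.

[4] E. Boursier and V. Perchet, "SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits," *NeurIPS*, 2019.

[5] S. Bubeck and T. Budzinski, "Coordination without communication: Optimal regret in two players multi-armed bandits," *COLT*, 2020.

[6] S. Bubeck, T. Budzinski, and M. Sellke, "Cooperative and stochastic multi-player multi-armed bandit: Optimal regret with neither communication nor collisions," *COLT*, 2021.

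[7] A. Liu and M. Sellke, "The Pareto frontier of instance-dependent guarantees in multi-player multi-armed bandits with no communication," *COLT*, 2022.

[8] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári, "Improved algorithms for linear stochastic bandits," *NeurIPS*, 2011.

[9] D. Simchi-Levi and Y. Xu, "Bypassing the monster: A faster and simpler optimal algorithm for contextual bandits under realizability," *Mathematics of Operations Research*, vol. 47, 2022.

[10] W. Wang, A. Leshem, D. Niyato, and Z. Han, "Decentralized learning for channel allocation in IoT networks over unlicensed bandwidth as a contextual multi-player multi-armed bandit game," *IEEE Trans. Wireless Communications*, vol. 21, 2022.

[11] G. Lugosi and A. Mehrabian, "Multiplayer bandits without observing collision information," *Mathematics of Operations Research*, vol. 47, 2022.

[12] R. Impagliazzo, R. Lei, T. Pitassi, and J. Sorrell, "Reproducibility in learning," *STOC*, 2022.

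[13] M. Bun *et al.*, "Stability is stable: Connections between replicability, privacy, and adaptive generalization," *STOC*, 2023.

[14] M. Hopkins, R. Impagliazzo, D. Kane, S. Liu, and C. Ye, "Replicability in high dimensional statistics," *FOCS*, 2024.

[15] D. J. Foster, C. Gentile, M. Mohri, and J. Zimmert, "Adapting to misspecification in contextual bandits," *NeurIPS*, 2020.

[16] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM J. Computing*, vol. 32, 2002.
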